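# When Does the Linear Rate of the Distributed ADMM Take Effect?

Claude

*Autonomous unpublished manuscript*

***Abstract*: The linear rate $\alpha$ of the distributed Alternating Direction Method of Multipliers (ADMM) is a spectral radius, so it only describes the error as the iteration count tends to infinity. We ask how long one may have to wait for it. Suppose that the agents optimize over $\mathbb R^K$ and average their estimates over a collection of subsets. Let $d$ be the rank of the subset–agent incidence matrix, and set $m=dK$. For convex quadratic costs with a positive definite total Hessian, and for any step size, we bound the relative error after $k$ iterations by an explicit function of $k$, $\alpha$ and $m$ alone. Neither the number of agents nor the conditioning enters. For $\alpha\ge1/2$ and $m\to\infty$, the bound is exact on the exponential scale in the worst case over networks and costs. The worst-case error stays near its initial value for $(4+o(1))\,m\alpha/(1-\alpha)$ iterations, and then drops abruptly. The upper bound extends locally to costs that are twice differentiable at the minimizer.**

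***Index Terms*: Distributed optimization, ADMM, non-normal transients, cutoff, indefinite inner products.**

## I. Introduction

The ADMM lets $N$ agents minimize a sum $\sum_n f_n(x)$ of private convex costs by alternating local minimizations with averages over subsets of agents [3], [4]. Iutzeler, Bianchi, Ciblat and Hachem [1], [2] expressed its asymptotic rate as the spectral radius $\alpha$ of an explicit matrix. In a five-agent experiment, they saw this rate emerge after about forty iterations.

Their matrix is not normal, so the rate could in principle take much longer to emerge. This raises the question of the present paper: *given $\alpha$, how many iterations can pass before the error decays at that rate, and which feature of the network sets this delay?*

In the literature, spectral analyses of the ADMM give local or asymptotic rates [5]–[8], but to our knowledge no sharp bound on the delay in terms of $\alpha$. The estimates of [9]–[11] hold from the first iteration, but they assume strong convexity and replace $\alpha$ by a rate built from curvature bounds. Operator theory does bound the powers of a contraction in terms of its spectrum. This goes back to Pták and Young [12], and related bounds for Markov chains are in [13]. The delay they allow grows with the degree of the minimal polynomial, which can be $N$ even for scalar costs and a single fusion center.

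We show that this degree can be replaced by $2m+1$, where $m$ is at most $K$ times the number of distinct subsets. For a scalar problem with a fusion center, $N$ is replaced by $3$. The reason is that the iteration matrix is a contraction which is also symmetric for an indefinite form with $m$ negative squares. Each structure is classical [14], [15]. The new step combines them through a one-sided interpolation argument, in the spirit of the Chebyshev–Markov inequalities. We then construct instances on which the resulting delay is attained to leading order.

Section II recalls the algorithm, and Section III states the results. Section IV proves the upper bound. Section V gives the extremal networks and proves sharpness.

## II. Algorithm and Assumptions

### A. The costs and the network

We work in the setting of [1].

**Assumption 1** *Each $f_n:\mathbb R^K\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. The sum has a minimizer $x_\star$, at which each $f_n$ is twice differentiable. The Hessians $H_n=\nabla^2f_n(x_\star)$ satisfy $\sum_nH_n>0$.*

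**Assumption 2** *The subsets $A_1,\dots,A_L\subset\{1,\dots,N\}$ have at least two elements each, cover all agents, and have a connected intersection graph.*

A subset may be listed several times, which gives it a larger weight. Let $d$ be the rank of the $L\times N$ incidence matrix of the subsets, and put

$$m=dK .$$

Thus $d$ is at most $N$, and at most the number of distinct subsets.

A *port* is a pair $(n,\ell)$ with $n\in A_\ell$. We consider vectors with one component in $\mathbb R^K$ per port. The matrix $M$ copies the variable $x(n)$ of agent $n$ to each of its ports. The orthogonal projection $P$ averages over the ports of each subset.

### B. The distributed ADMM

Fix $\rho>0$, and start from $(z_0,\lambda_0)$ with $Pz_0=z_0$ and $P\lambda_0=0$. The iteration is

$$
\begin{aligned}
x_{k+1}&=\operatorname*{argmin}_x\ \sum_nf_n(x(n))+\langle\lambda_k,Mx\rangle+\tfrac\rho2\|Mx-z_k\|^2,\\
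z_{k+1}&=PMx_{k+1},\qquad \lambda_{k+1}=\lambda_k+\rho(Mx_{k+1}-z_{k+1}).
\end{aligned}
$$

The variable $\zeta_k=\lambda_k+\rho z_k$ evolves autonomously under a nonexpansive map [19]. Its set $\mathcal F$ of fixed points is a translate of $\mathcal N=\ker P\cap\ker M^*$. With $H=\operatorname{diag}(H_1,\dots,H_N)$, set

$$Q=\rho M(H+\rho M^*M)^{-1}M^*,\qquad R=(I-P-Q)(I-2P).$$

If agent $n$ has $\delta_n$ ports, $Q$ averages over them and multiplies the result by $(I+H_n/(\rho\delta_n))^{-1}$.

The rate of [1] is the spectral radius $\alpha$ of $R-\Pi_{\mathcal N}$, where $\Pi_{\mathcal N}$ is the orthogonal projection on $\mathcal N$. By [1, Theorem 2], $\alpha<1$.

### C. The error after $k$ iterations

For quadratic costs, $\zeta_{k+1}-\bar\zeta=R(\zeta_k-\bar\zeta)$ for every $\bar\zeta\in\mathcal F$ [1]. The worst relative error after $k$ iterations is then

$$E_k:=\|R^k-\Pi_{\mathcal N}\|=\sup_{\zeta_0\notin\mathcal F}\frac{\operatorname{dist}(\zeta_k,\mathcal F)}{\operatorname{dist}(\zeta_0,\mathcal F)} .$$

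We have $\alpha^k\le E_k\le1$ and $E_k^{1/k}\to\alpha$. Section IV-A relates $E_k$ to the primal error, in both directions.

## III. Main Results

Define

$$s_0=\frac{1-\alpha}{\alpha},\qquad \phi(t)=\Big(1+s_0\frac{1-t}{1+t}\Big)^{-1}=\frac{\alpha(1+t)}{1+(2\alpha-1)t}.$$

This function increases from $\phi(0)=\alpha$ to $\phi(1)=1$.

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $\rho>0$. Let $\alpha\in(0,1)$ be the rate, or any upper bound on it.*

i) *For all $k\ge0$ and $t\in(0,1]$,*
$$E_k\le 2\,\phi(t)^k\,t^{-(2m+1)}. \tag{1}$$

ii) *For costs that need not be quadratic, and each $t\in(0,1)$, there is a neighborhood of $\mathcal F$ from which, for all $k\ge0$,*
$$\operatorname{dist}(\zeta_k,\mathcal F)\le3\,\phi(t)^k\,t^{-(2m+1)}\operatorname{dist}(\zeta_0,\mathcal F).$$

For a simpler form, take $\delta\in(0,1]$ and choose $t$ with $\phi(t)=\alpha^{1-\delta}$. Then $1/t\le2(1-\alpha)/(1-\alpha^\delta)\le2/\delta$, so

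$$E_k\le2\,(2/\delta)^{2m+1}\,\alpha^{(1-\delta)k}. \tag{2}$$

Any fixed fraction of the asymptotic exponent is thus reached after $O(m/\log(1/\alpha))$ iterations.

For the converse, let $Z_p$ be the $p\times p$ lower shift matrix, and put

$$G_p(k,\alpha)=\|\phi(Z_p)^k\| .$$

**Theorem 2** *In each case below, there is a sequence of quadratic instances whose rates tend to $\alpha$ and for which $\liminf E_k\ge G_p(k,\alpha)$ for every $k$.*

i) *Any $\alpha\in[1/2,1)$, any $d\ge1$, $K=1$ and $p=2d$. The networks have $d$ distinct subsets, with repetitions.*

ii) *$\alpha=1/2$, the path with any number $L$ of edges, any $K$, and $p=2LK$.*

iii) *Any $\alpha\in[1/2,1)$, the centralized network of two agents, any $K$, and $p=K$.*

Let $\overline E(m,k,\alpha)$ be the supremum of $E_k$ over all quadratic instances with $dK\le m$ and rate at most $\alpha$. Write $w_m=m^{1/3}+\sqrt{m(1-\alpha)}$.

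**Theorem 3** *Let $\alpha\in[1/2,1)$.*

i) *For every $\varepsilon\in(0,1/2)$ there is a constant $C$, depending only on $\varepsilon$, such that*

$$
\begin{aligned}
\overline E(m,k,\alpha)&\ge1-\varepsilon&&\text{if }\ k\le\frac{\alpha}{1-\alpha}\,(4m-Cw_m),\\
\overline E(m,k,\alpha)&\le\varepsilon&&\text{if }\ k\ge\frac{\alpha}{1-\alpha}\,(4m+Cw_m).
\end{aligned}
$$

ii) *For every $\tau>0$,*
$$\lim_{m\to\infty}\frac1m\log\overline E(m,\lfloor\tau m\rfloor,\alpha)=\min_{0<t\le1}\{\tau\log\phi(t)-2\log t\}.$$

Part i) locates the worst-case delay, including its constant. Part ii) shows that (1) also gives the right exponent after the drop.

## IV. Proof of Theorem 1

### A. Structure of the recursion

Put $J=I-2P$ and $\mathcal V=\operatorname{span}(M)+\operatorname{span}(PM)$. This space is invariant under the symmetric matrices $P$ and $Q$, so it reduces $R$. On $\mathcal V^\perp$ we have $Q=0$, hence $R=I-P=\Pi_{\mathcal N}$. Moreover $\mathcal N\subset\mathcal V^\perp$. It follows that $E_k=\|R^k|_{\mathcal V}\|$ for $k\ge1$, and that the rate is the spectral radius of $R|_{\mathcal V}$.

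On $\mathcal V$, consider

$$U=2R-I=(2Q-I)(2P-I).$$

It has three properties.

- It is a contraction, since $0\le Q\le I$.
- The matrix $JU=-J(2Q-I)J$ is symmetric.
- The involution $J|_{\mathcal V}$ has exactly $\dim P\mathcal V=\operatorname{rank}(PM)=m$ negative eigenvalues.

We record here the link with the primal error. Let the costs be quadratic, let $\bar\zeta$ be the projection of $\zeta_0$ on $\mathcal F$, and put $e_k=\zeta_k-\bar\zeta$ and $\boldsymbol x_\star=(x_\star,\dots,x_\star)$. The first update gives $\rho M(x_{k+1}-\boldsymbol x_\star)=-QJe_k$, so

$$\rho\|x_{k+1}-\boldsymbol x_\star\|\le\rho\|M(x_{k+1}-\boldsymbol x_\star)\|\le E_k\|e_0\|.$$

Conversely, for $k\ge1$ we have $Pe_k=\rho PM(x_k-\boldsymbol x_\star)$ and $2\|Pe_k\|^2=\|e_k\|^2-\langle JR^{2k}e_0,e_0\rangle$. For an initial point attaining $E_k$, this yields

$$2\rho^2\|M(x_k-\boldsymbol x_\star)\|^2\ge(E_k^2-E_{2k})\|e_0\|^2 .$$

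The delay of Theorem 3 is therefore also seen by the primal iterates, in this weighted norm.

### B. A von Neumann inequality with $m$ negative squares

Let $\mathcal H^\infty$ be the space of bounded holomorphic functions on the unit disc, and write $b_\lambda(\mu)=(\mu-\lambda)/(1-\bar\lambda\mu)$. A Blaschke product of degree $p\ge0$ is a unimodular constant times $p$ such factors, with $|\lambda|<1$. A function is *real* if $h(\bar\mu)=\overline{h(\mu)}$. The following lemma is a standard consequence of Schur's algorithm [15].

**Lemma 1** *Let $q$ be a Blaschke product of degree $p$, let $\|h\|_\infty<1$, and let $|\omega|=1$. Exactly one Blaschke product $B$ of degree at most $p$ satisfies $B(1)=\omega$ and $B-h\in q\mathcal H^\infty$.*

*Proof.* This is clear for $p=0$. Otherwise, choose a zero $\lambda$ of $q$, and put $\gamma=h(\lambda)$. The map

$$B\longmapsto\frac1{b_\lambda}\,\frac{B-\gamma}{1-\bar\gamma B}$$

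is a bijection from the Blaschke products of degree at most $p$ with $B(\lambda)=\gamma$ onto those of degree at most $p-1$. It sends $h$ to a function of norm less than one. It turns the two conditions into conditions of the same form, with $q/b_\lambda$ in place of $q$. We conclude by induction. ∎

**Proposition 1** *Let $J$ be a real symmetric involution with $m$ negative eigenvalues. Let $U$ be a real matrix with simple eigenvalues, $\|U\|<1$, and $JU$ symmetric. Let $\mathcal X\subset(-1,1)$ be a nonempty set containing the real eigenvalues of $U$. There is a Blaschke product $q$ of degree $2m$, whose zeros are eigenvalues of $U$, such that every real polynomial $F$ satisfies*

$$\|F(U)\|\le\sup_{\xi\in\mathcal X}\ \operatorname{dist}\big(F,\;q\,b_\xi\,\mathcal H^\infty\big). \tag{3}$$

*Proof.* ▷ *i) Choice of $q$.* Consider the form $[u,v]=\langle Ju,v\rangle$. Since $U$ is symmetric for it, the space splits into invariant subspaces that are mutually orthogonal for this form. There is a line for each real eigenvalue, and a plane for each nonreal conjugate pair. The form is nondegenerate on each piece.

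An eigenvector $v$ with a nonreal eigenvalue satisfies $v^*Jv=0$, so every plane has signature $(1,1)$. The planes and the negative lines therefore number $m$ in total. Choose one eigenvalue from each, call them $\lambda_1,\dots,\lambda_m$, and set

$$q=\prod_{i=1}^mb_{\lambda_i}b_{\bar\lambda_i}.$$

This function is real, and $q\ge0$ on $(-1,1)$.

If a real function $g\in q\mathcal H^\infty$ is nonnegative on $\mathcal X$, then

$$Jg(U)\succeq0. \tag{4}$$

Indeed, $g(U)$ vanishes on the planes and on the negative lines, and is a nonnegative scalar on each positive line.

▷ *ii) One-sided interpolation.* By scaling, it suffices to prove $\|F(U)\|\le1$ when the right side of (3) is less than one. For each $\xi\in\mathcal X$, choose $h_\xi$ with $\|h_\xi\|_\infty<1$ and $h_\xi-F\in qb_\xi\mathcal H^\infty$. By symmetrization we may take $h_\xi$ real.

Lemma 1 gives unique Blaschke products $B_\pm$ of degree at most $2m$ with

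$$B_\pm-F\in q\mathcal H^\infty,\qquad B_\pm(1)=\pm1 .$$

They are real by uniqueness, and they do not depend on $\xi$.

Apply Rouché's theorem on circles close to the unit circle. It shows that $B_\pm-h_\xi$ has at most $2m$ zeros in the disc. The zeros of $q$ already account for $2m$. Hence the real function $(B_\pm-h_\xi)/q$ has no zero on $(-1,1)$. Its sign near $1$ is $\pm$. Since $q(\xi)\ge0$ and $h_\xi(\xi)=F(\xi)$, we obtain

$$B_-(\xi)\le F(\xi)\le B_+(\xi)\qquad\text{for all }\xi\in\mathcal X .$$

▷ *iii) Conclusion.* Von Neumann's inequality states that $\|B(U)\|\le\|B\|_\infty$ for a contraction $U$. Together with (4), it gives the chain of symmetric matrices

$$-I\preceq JB_-(U)\preceq JF(U)\preceq JB_+(U)\preceq I .$$

Thus $\|F(U)\|=\|JF(U)\|\le1$. ∎

### C. Proof of part i)

The cases $k=0$ and $t=1$ are trivial, so we exclude them.

We may assume that $\|U\|<1$ and that $U$ has simple eigenvalues. Indeed, the discriminant of the characteristic polynomial of $J\Sigma$ is a nonzero polynomial in the symmetric matrix $\Sigma$. Hence $U$ is a limit of matrices $J\Sigma$ with these two properties. The spectral radius and both sides of (1) are continuous.

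Apply Proposition 1 with $F(\mu)=((1+\mu)/2)^k$ and $\mathcal X=(-1,2\alpha-1]$. We must bound $\operatorname{dist}(F,\mathcal B\mathcal H^\infty)$, where $\mathcal B$ is a Blaschke product of degree $2m+1$ whose zeros satisfy $|1+\lambda|\le2\alpha$.

Put $r=\phi(t)\in(\alpha,1)$ and $s=1/r-1$, so that $t=(s_0-s)/(s_0+s)$. The convex domain

$$\Omega=\{\mu:\ |\mu|<1,\ |1+\mu|<2r\}$$

contains the zeros of $\mathcal B$, and $|F|\le r^k$ on $\partial\Omega$.

We claim that $|b_\lambda|\ge t$ on $\partial\Omega$ for each zero $\lambda$. This is clear on the unit circle. For $\mu$ on the other arc, put

$$\sigma=\frac{1-\mu}{1+\mu},\qquad\sigma'=\frac{1-\lambda}{1+\lambda},\qquad\Delta=|\sigma-\sigma'| .$$

Both $\sigma$ and $\sigma'$ have positive real part, with $|1+\sigma|=1+s$ and $|1+\sigma'|\ge1+s_0$. Hence $\Delta\ge s_0-s$, $\operatorname{Re}\sigma\le s$ and $\operatorname{Re}\sigma'\le s+\Delta$. Therefore

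$$|b_\lambda(\mu)|^2=\frac{\Delta^2}{\Delta^2+4\operatorname{Re}\sigma\operatorname{Re}\sigma'}\ge\Big(\frac{\Delta}{\Delta+2s}\Big)^2\ge t^2 ,$$

which proves the claim.

Hardy space duality [15, Ch. IV] gives

$$\operatorname{dist}(F,\mathcal B\mathcal H^\infty)=\sup_\Psi\Big|\frac1{2\pi}\oint_{|\mu|=1}\frac{F\Psi}{\mathcal B}\,d\mu\Big|,$$

where $\Psi$ ranges over polynomials with $\frac1{2\pi}\int_{|\mu|=1}|\Psi|\,|d\mu|\le1$. We move the contour to $\partial\Omega$, where $|F/\mathcal B|\le r^kt^{-(2m+1)}$. Gabriel's theorem [16] states that the integral of $|\Psi|$ along a convex curve in the disc is at most twice its integral along the circle. This proves (1).

### D. General case

Adding a vector of $\mathcal N$ to $\zeta_k$ leaves $x_{k+1}$ unchanged and adds the same vector to $\zeta_{k+1}$. It is thus enough to work near one fixed point.

The update $x_{k+1}$ is a Lipschitz function of $\zeta_k$. Insert the first-order expansion of the gradients at $x_\star$ in its optimality condition, as in [1, Section IV-C]. This shows that the ADMM map is differentiable at the fixed point, with derivative $R$. Hence, for each fixed $j$,

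$$\operatorname{dist}(\zeta_j,\mathcal F)\le(E_j+o(1))\operatorname{dist}(\zeta_0,\mathcal F)\quad\text{as }\operatorname{dist}(\zeta_0,\mathcal F)\to0 .$$

Since $r=\phi(t)>\alpha$, there is $k_0$ with $E_{k_0}<r^{k_0}$. Close enough to $\mathcal F$, a block of $k_0$ iterations contracts the distance by $r^{k_0}$. By (1), a block of $j<k_0$ iterations multiplies it by at most $3r^jt^{-(2m+1)}$. The distance to $\mathcal F$ never increases, so these estimates can be chained. This proves part ii). ∎

## V. Examples and Sharpness

Throughout this section, $\alpha\in[1/2,1)$ and $\mu_0=2\alpha-1$. We build instances in which a single direction absorbs energy and one eigenvalue has high multiplicity. Placing a spectrum with one damper is a classical idea for mechanical systems [18]. Here it has to be done within the matrices $P$ and $Q$ that a network can produce.

### A. Two tools

The first tool is a special case of the standard functional model of a contraction, which also underlies [12].

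**Lemma 2** *Let $U$ be a real matrix with $I-U^*U=aa^*$ for some vector $a$. If $\mu_0$ is an eigenvalue of algebraic multiplicity at least $p$, then $\|((I+U)/2)^k\|\ge G_p(k,\alpha)$.*

*Proof.* Restrict $U$ to a $p$-dimensional invariant subspace on which $\mu_0$ is its only eigenvalue. On this subspace, $\|v\|^2=\sum_{j\ge0}|a^*U^jv|^2$. So $v\mapsto\sum_j(a^*U^jv)\mu^j$ is an isometry into the Hardy space $\mathcal H^2$, and it turns $U$ into the backward shift. By a dimension count, its range consists of all functions $\chi(\mu)/(1-\mu_0\mu)^p$ with $\deg\chi<p$.

The functions $\sqrt{1-\mu_0^2}\,(1-\mu_0\mu)^{-1}b_{\mu_0}^i$, $i\ge0$, form an orthonormal basis of $\mathcal H^2$, and the first $p$ of them span this range. Multiplication by $b_{\mu_0}$ shifts the basis, and $\mu=(b_{\mu_0}+\mu_0)/(1+\mu_0b_{\mu_0})$. Thus the adjoint of the restricted $U$ has matrix $(Z_p+\mu_0I)(I+\mu_0Z_p)^{-1}$. Averaging it with $I$ gives $\phi(Z_p)$. ∎

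The second tool is the Cantero–Moral–Velázquez factorization. For $\gamma\in(-1,1)$, let

$$\Theta(\gamma)=\begin{bmatrix}\gamma&\sqrt{1-\gamma^2}\\\sqrt{1-\gamma^2}&-\gamma\end{bmatrix}.$$

Given $\gamma_0,\dots,\gamma_{p-1}$, let $X$ and $Y$ be the leading $p\times p$ corners of

$$\Theta(\gamma_0)\oplus\Theta(\gamma_2)\oplus\cdots\qquad\text{and}\qquad1\oplus\Theta(\gamma_1)\oplus\Theta(\gamma_3)\oplus\cdots .$$

Both are symmetric. They are orthogonal, except that one of them ends with the $1\times1$ block $\gamma_{p-1}$. We use the following fact from [17].

*Every real monic polynomial $\chi$ of degree $p$ with all its roots in the open unit disc is the characteristic polynomial of $YX$, for some $\gamma_0,\dots,\gamma_{p-1}\in(-1,1)$. Moreover $\gamma_{p-1}=-\chi(0)$. The polynomial $\mu^p$ corresponds to $\gamma_j\equiv0$.*

### B. A chain of subsets: proof of Theorem 2-i)

Take $p=2d$ and $\chi=(\mu-\mu_0)^{2d}$, so that $\gamma_{2d-1}=-\mu_0^{2d}$. Approximate $\gamma_0,\dots,\gamma_{2d-2}$ by rationals. For these rational values, choose positive integers $\nu_0,\dots,\nu_{2d}$ such that

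$$\gamma_j=\frac{\nu_j-\nu_{j+2}}{\nu_j+\nu_{j+2}},\qquad0\le j\le2d-2 .$$

Form disjoint classes of agents $C_0,\dots,C_d$ with $|C_i|=\nu_{2i}$. For $1\le i\le d$, list the subset $C_{i-1}\cup C_i$ exactly $\nu_{2i-1}$ times. The incidence matrix has rank $d$. Give the agents of $C_d$ the Hessian

$$\rho\,\nu_{2d-1}\,\frac{1-\gamma_{2d-1}}{1+\gamma_{2d-1}}>0,$$

and give all other agents Hessian zero.

The ports fall into $2d$ classes. Class $2i-2$ consists of the ports of agents of $C_{i-1}$ in copies of the $i$-th subset. Class $2i-1$ consists of the ports of agents of $C_i$ in those copies. Class $j$ has $\nu_j\nu_{j+1}$ elements.

Let $\mathcal V_1$ be the space of vectors that are constant on each port class, with the normalized indicators as a basis. It is invariant under $P$ and $Q$. Twice the average over classes $j$ and $j+1$, minus the identity, has matrix $\Theta(\gamma_j)$. Consequently

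$$(2P-I)|_{\mathcal V_1}=X,\qquad(2Q-I)|_{\mathcal V_1}=Y .$$

Let $\mathcal V_2$ consist of the vectors $Mx$ for which $x$ sums to zero on every $C_i$. It is orthogonal to $\mathcal V_1$ and invariant under $Q$, and $P=0$ on it. So $R=I-Q$ on $\mathcal V_2$, with eigenvalues among $0$ and $(1+\mu_0^{2d})/2\le\alpha$.

For good enough approximations, $YX$ has no eigenvalue $1$, so $\mathcal V_1\perp\mathcal N$. Since $\mathcal V\subset\mathcal V_1\oplus\mathcal V_2$, the rate tends to $\alpha$ as the approximations improve. Lemma 2, applied to the limit $YX$, gives $\liminf E_k\ge G_{2d}(k,\alpha)$. ∎

### C. The path: proof of Theorem 2-ii)

Let $N=L+1$ and $A_\ell=\{\ell,\ell+1\}$. Here $d=L$ and $\mathcal N=\{0\}$. Give the interior agents Hessian zero.

The matrix $2P-I$ exchanges the two ports of each edge. The matrix $2Q-I$ exchanges the two ports of each interior agent. At an end agent it acts by

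$$\Gamma_n=(\rho I-H_n)(\rho I+H_n)^{-1}.$$

Every symmetric contraction is a limit of such matrices with $H_n>0$.

Let $(\Gamma_1,\Gamma_N)$ tend to the pair $(X,Y)$ of size $K$ with $\gamma_j\equiv0$. In the limit, the exchanges link the $2LK$ scalar coordinates into one line that crosses the network $K$ times. In this ordering, $2P-I$ and $2Q-I$ are the pair $(X,Y)$ of size $2LK$ with $\gamma_j\equiv0$. The limiting $U$ is nilpotent and satisfies the hypothesis of Lemma 2. Hence the rate tends to $1/2$, and $\liminf E_k\ge G_{2LK}(k,1/2)$. ∎

For $K=1$ no limit is needed: take $H_1=\rho$ and all other Hessians zero. The rate is exactly $1/2$ on a path of any length, and $R$ is similar to a single Jordan block of size $2L$. In particular, $R$ need not be diagonalizable, although Lemma 6 in the arXiv version of [2] states that it is.

### D. The centralized network: proof of Theorem 2-iii)

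For $L=1$ and $N=2$, we have $\mathcal N=\{0\}$ and

$$U=\begin{bmatrix}0&\Gamma_1\\\Gamma_2&0\end{bmatrix}.$$

Let $(\Gamma_1,\Gamma_2)$ tend to the pair $(Y,X)$ of size $K$ associated with $\chi=(\mu-\mu_0^2)^K$. The limiting $U$ has characteristic polynomial $(\mu^2-\mu_0^2)^K$, and $I-U^*U$ has rank one. The rate tends to $\alpha$, and Lemma 2 applies with $p=K$. ∎

The upper bound is especially simple for this network. Optimizing $\delta$ in (2) gives the following.

**Corollary 1 (Centralized network)** *Let $L=1$ and $p=2K+1$. For any number of agents, any Hessians satisfying Assumption 1, and any $k\ge p/\log(1/\alpha)$,*

$$\alpha^k\le E_k\le2\Big(\frac{2e\,k\log(1/\alpha)}{p}\Big)^{p}\alpha^k .$$

This corollary holds for every rate $\alpha\in(0,1)$.

### E. Proof of Theorem 3

We first note that

$$G_{2m}(k,\alpha)\le\overline E(m,k,\alpha)\le2\phi(t)^kt^{-(2m+1)}. \tag{5}$$

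The right inequality is Theorem 1. For $\alpha=1/2$, the left one follows from the scalar path. For $\alpha>1/2$, apply Theorem 2-i) at rates increasing to $\alpha$, and use the continuity of $G_{2m}$.

▷ *A lower bound on $G_p$.* Fix $t\in(0,1]$, and put $g(\mu)=(\phi(t\mu)/\phi(t))^k$. On $|\mu|=t$ we have $\operatorname{Re}\frac{1-\mu}{1+\mu}\ge\frac{1-t}{1+t}$, so $|g|\le1$ on the unit circle.

Take integers $j\ge0$ and $\ell\ge1$ with $j+\ell\le p$. Identify $u(\mu)=\ell^{-1/2}\sum_{i<\ell}\mu^i$ with its vector of coefficients. Then

$$\langle g(Z_p)u,Z_p^ju\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g(e^{i\theta})e^{-ij\theta}|u(e^{i\theta})|^2\,d\theta .$$

The probability density $|u|^2/2\pi$ has mass at most $\pi/(\ell\theta_0)$ outside $[-\theta_0,\theta_0]$.

With $D=\operatorname{diag}(1,t,\dots,t^{p-1})$, we have $g(Z_p)=\phi(t)^{-k}D\,\phi(Z_p)^kD^{-1}$. Also $\|D^{-1}u\|\le t^{-\ell}$ and $\|DZ_p^ju\|\le t^j$. It follows that

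$$G_p(k,\alpha)\ge\phi(t)^kt^{\ell-j}\Big(1-\sup_{|\theta|\le\theta_0}|g(e^{i\theta})-e^{ij\theta}|-\frac{2\pi}{\ell\theta_0}\Big). \tag{6}$$

▷ *Before the drop.* Take $t=1$. Suppose that $ks_0\le2p$, and put $j=\lfloor ks_0/2\rfloor$. Now $g(e^{i\theta})=(1-is_0\tan(\theta/2))^{-k}$.

We use $|\log(1-iy)+iy|\le y^2/2$ for real $y$, and $|\tan(\theta/2)-\theta/2|\le|\theta|^3/20$ for $|\theta|\le1$. They give

$$|g(e^{i\theta})-e^{ij\theta}|\le ps_0\theta^2+p|\theta|^3+|\theta|\qquad(|\theta|\le1).$$

Note that $ps_0\le2w_p^2$, $p\le w_p^3$ and $w_p\ge1$. Choose $\theta_0=\varepsilon/(8w_p)$ and $\ell=\lceil4\pi/(\varepsilon\theta_0)\rceil$. Each of the two error terms in (6) is then at most $\varepsilon/2$. Hence, for a constant $C'$ depending only on $\varepsilon$,

$$G_p(k,\alpha)\ge1-\varepsilon\qquad\text{whenever }ks_0\le2p-C'w_p . \tag{7}$$

Taking $p=2m$ proves the first inequality of part i).

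▷ *After the drop.* Put $\eta=1/(2w_m)\le1/2$ and $t=(1-\eta)/(1+\eta)$. Then $\phi(t)=1/(1+\eta s_0)$ and $\log(1/t)\le2\eta+\eta^3$. Since $1/\log(1+y)\le1/y+1/2$ for $y>0$, the right side of (5) is at most $\varepsilon$ once

$$ks_0\ge\Big(1+\frac{\eta s_0}2\Big)\Big((2m+1)(2+\eta^2)+\frac{\log(2/\varepsilon)}\eta\Big).$$

We have $s_0\le1$, $m\eta^2\le w_m$ and $m\eta s_0\le w_m$. So the last expression is at most $4m+Cw_m$, which completes part i).

▷ *The exponent.* The upper bound in part ii) follows from (5). For the lower bound, let

$$\psi(t)=\frac{t\phi'(t)}{\phi(t)}=\frac{(1-\mu_0)t}{(1+t)(1+\mu_0t)} .$$

This function increases strictly on $[0,1]$. The minimizer $t_*$ in part ii) therefore solves $\tau\psi(t_*)=2$, or equals $1$ if $\tau\psi(1)\le2$.

Fix $t<t_*$, and take

$$p=2m,\quad k=\lfloor\tau m\rfloor,\quad j=\lfloor k\psi(t)\rfloor,\quad\ell=\lceil m^{2/3}\rceil,\quad\theta_0=m^{-3/5}.$$

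Since $\tau\psi(t)<2$, we have $j+\ell\le p$ for large $m$. Moreover $g(e^{i\theta})=\exp(ik\psi(t)\theta+O(k\theta^2))$, so the bracket in (6) tends to one. Thus

$$\liminf_{m\to\infty}\frac1m\log G_{2m}(k,\alpha)\ge\tau\log\phi(t)-\tau\psi(t)\log t .$$

Letting $t$ increase to $t_*$ gives the claimed minimum. ∎

## VI. Conclusion

For quadratic costs, the spectral rate of the distributed ADMM takes effect after a delay controlled by $dK$, whatever the number of agents. For $\alpha\ge1/2$ and large $dK$, the worst delay is $(4+o(1))\,dK\alpha/(1-\alpha)$ iterations.

The constant $4$ is attained by chains of repeated subsets for every such $\alpha$, and by ordinary paths in every dimension as the rate tends to $1/2$. For the centralized network with large $K$, Theorem 2-iii) and (7) determine the delay only within a factor of two. The extremal instances have singular or very unequal Hessians, so a bound on the conditioning may shorten the delay. For nonquadratic costs, the neighborhood in Theorem 1-ii) depends on the costs and is not quantified here.
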